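# Short proofs of convergence for the training of infinitely deep Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short proofs of the two local convergence theorems of Barboni (2021) for Residual Networks of infinite depth. The known proofs compute the gradient of the loss by the adjoint method and then estimate the forward and backward equations. Our proofs use no backward equation. For gradient descent on the linear model, a single bound on the time-ordered exponential gives both the Polyak-Łojasiewicz inequality and the smoothness of the loss. For gradient flow on the RKHS model, we tilt the trajectories of the data towards their targets and solve a linear equation for the control that produces the new trajectories. Both arguments improve the original thresholds and rates.

**Keywords:** Residual Networks, Neural ODE, Polyak-Łojasiewicz inequalities, Time-ordered exponential, Reproducing Kernel Hilbert Spaces

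## 1 Introduction

Each layer of a Residual Network (ResNet) [10] adds a trainable correction to its input. As the depth grows, a suitably rescaled network becomes an ODE [5],

$$\dot x_t=v_t(x_t),\qquad t\in[0,1],$$

which maps an input $x_0$ to the output $x_1$. The control $v$ is trained by following the gradient of a quadratic loss $L$, starting from the identity network $v=0$.

**Overparametrization.** The loss is not convex, but it may satisfy a Polyak-Łojasiewicz (PL) inequality $\|\nabla L\|^2\ge m\,(L-L^*)$ on a ball [11, 14]. If the initial loss is small, training then stays in the ball and converges at a linear rate. For linear ResNets of finite depth, results of this kind are proved in [3, 16]. The shortest way to confine the dynamic is Łojasiewicz's length argument [12], used in this context in [4, 8, 13].

**Continuous models.** Barboni [1] proved two such results at infinite depth. Theorem 3.1 of [1] treats gradient descent when $v_t$ is linear. Theorem 5.2 of [1] treats gradient flow when $v_t$ belongs to a Reproducing Kernel Hilbert Space (RKHS). Barboni, Peyré and Vialard [2] extended the second result to gradient descent for smoother kernels. The related results of Gassiat and Suciu [8] on control systems, and of Zhang and Peyré [15] on factorized linear ResNets, also express the gradient through the linearized flow.

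The simplest earlier route to the two theorems that we know combines the estimates of [1, 2] with the length argument. This removes the need for the upper PL inequality used in [1]. It still requires the adjoint formula, Grönwall bounds on the backward equation and, for gradient descent, a stability analysis of both equations.

### 1.1 Contributions

We replace these remaining steps, which form most of the existing proofs, by one short argument for each model.

| Ingredient in [1] | Replacement |
|---|---|
| Linear model: adjoint formula (Lemma 3.1), two-sided forward and backward estimates (Lemma 3.2), stability of both equations (Lemma 3.3) | One power series (Lemma 3.1 below) |
| RKHS model: adjoint formula (Lemma 5.1), bounds on the Jacobian of the flow and its inverse (Lemma 5.2), two-sided backward estimates | One explicit perturbation and a scalar Grönwall bound (Section 4.2) |

For the linear model, we observe that the hypothesis of [1] confines training to the ball of radius $1/8$, whatever the radius $R$ in the statement. On that ball, the differential of the flow is within $1/7$ of the averaging map $H\mapsto\int_0^1H_t\,dt$. We recover [1, Theorem 3.1] with a weaker hypothesis and a better rate.

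For the RKHS model, our perturbation multiplies the residual by exactly $1-\theta$, so the ODE is never linearized. We recover [1, Theorem 5.2] with a better constant. The threshold printed in that theorem needs a normalization, without which the statement is false (Remark 4.1).

The tools are not new. The series is the Peano-Baker series in Dyson's form [7]. Comparing a Jacobian with its initial value is the principle of lazy training [6, 13], and [1, Remark 3.5] already relates its threshold to that regime. Solving for a control from a prescribed path is standard for fully actuated systems. A PL inequality for a different functional is proved in [17] by cancelling a fraction of a residual, and gradient bounds of order $1/(1+\|v\|)$ appear in [8]. Sections 3.3 and 4.3 write out the length argument of [4, 8, 12, 13]. Our contribution is to use these tools to remove the adjoint analysis from the two theorems.

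## 2 Training dynamics and conventions

Controls belong to a Hilbert space $L^2([0,1],V)$. We write $\|\cdot\|$ for Hilbert norms, including the Frobenius norm of matrices. We write $\|\cdot\|_{\rm op}$ for the induced norms of linear and multilinear maps. By Cauchy-Schwarz, $\int_0^1\|v_t\|\,dt\le\|v\|$.

**Definition 2.1** (Training from the identity). *Gradient descent with step $\eta>0$ is the sequence $v^0=0$, $v^{k+1}=v^k-\eta\nabla L(v^k)$. A gradient flow is a differentiable curve $(v^\tau)_{\tau\ge0}$ with $v^0=0$ and $\frac{d}{d\tau}v^\tau=-\nabla L(v^\tau)$.*

For the linear model we prove that $L$ is smooth. For the RKHS model we keep the standing conventions of [1, Section 2]: the loss is (Fréchet) differentiable and the gradient flow is given. Our result applies to every such flow.

The forward equations are well posed by Carathéodory's theorem [9], in the following form. Suppose that $f$ is measurable in $t$, and that $\|f(t,0)\|$ and the Lipschitz constant of $f(t,\cdot)$ are integrable on $[0,1]$. Then $\dot x=f(t,x)$ has exactly one absolutely continuous solution on $[0,1]$ for each initial value.

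## 3 Linear Residual Networks

**Definition 3.1** (Linear model). *Fix $X\in\mathbb R^{d\times N}$ of rank $r$, $Y\in\mathbb R^{d'\times N}$, $A\in\mathbb R^{q\times d}$ and $B\in\mathbb R^{d'\times q}$. For $W\in L^2([0,1],\mathbb R^{q\times q})$, let $\Phi(W):=U_1$, where $\dot U_t=W_tU_t$ and $U_0=I_q$. Set*

$$L(W):=\tfrac12\|B\Phi(W)AX-Y\|^2,\qquad L^*:=\min_{U\in\mathbb R^{q\times q}}\tfrac12\|BUAX-Y\|^2 .$$

We abbreviate

$$a:=\sigma_{\min}(A)\sigma_{\min}(B)\sigma_r(X),\qquad b:=\sigma_{\max}(A)\sigma_{\max}(B)\sigma_{\max}(X),$$

where $\sigma_{\min}(A)=\min_{\|x\|=1}\|Ax\|$. The hypothesis of [1] divides by $a$, so we assume $a>0$. Clearly $a\le b$.

### 3.1 Convergence result for the linear model

**Theorem 3.1.** *Suppose that*

$$\rho:=\frac{\sqrt{8\,[L(0)-L^*]}}{a}\le\frac18 .$$

*Then, for every $0<\eta\le 1/(4b^2)$, gradient descent converges to a global minimizer of $L$, and for all $k\ge0$,*

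$$L(W^k)-L^*\le(1-\eta a^2)^k\,[L(0)-L^*],\qquad \|W^k\|\le\rho .$$

**Corollary 3.1** ([1, Theorem 3.1]). *Suppose that some $R\ge0$ satisfies*

$$\frac{b}{a^2}\,[L(0)-L^*]^{1/2}\le\frac{Re^{-3R}}4 .\tag{1}$$

*Then, for every sufficiently small $\eta$, gradient descent converges to a global minimizer, and for all $k\ge0$,*

$$L(W^k)-L^*\le(1-\eta e^{-2R}a^2)^k\,[L(0)-L^*],\qquad\|W^k\|\le R.$$

*Proof.* Since $a\le b$, condition (1) gives $\rho\le Re^{-3R}$. This is at most $R$, and at most $1/(3e)<1/8$. Apply Theorem 3.1. □

### 3.2 Local Polyak-Łojasiewicz property

The following lemma contains everything we need about the ODE.

**Lemma 3.1.** *The map $\Phi$ is smooth, $D\Phi(0)H=\int_0^1H_t\,dt$, and $\|D^j\Phi(W)\|_{\rm op}\le e^{\|W\|}$ for every $j\ge1$.*

*Proof.* Define

$$P_n(H^1,\dots,H^n):=\int_{[0,1]^n}\mathcal T\big(H^1_{t_1},\dots,H^n_{t_n}\big)\,dt_1\cdots dt_n,$$

where $\mathcal T$ multiplies its arguments from left to right in order of decreasing time. The map $P_n$ is symmetric and $n$-linear. The Frobenius norm is submultiplicative, so $\|P_n\|_{\rm op}\le1$. Iterating $U_t=I_q+\int_0^tW_sU_s\,ds$ gives

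$$\Phi(W)=I_q+\sum_{n\ge1}\int_{1>t_1>\dots>t_n>0}W_{t_1}\cdots W_{t_n}\,dt=I_q+\sum_{n\ge1}\frac{P_n(W,\dots,W)}{n!},$$

because the $n$-th remainder has norm at most $\sup_t\|U_t\|\,\|W\|^n/n!$. The series and its termwise derivatives converge uniformly on bounded sets. Hence

$$D^j\Phi(W)[H^1,\dots,H^j]=\sum_{n\ge0}\frac{P_{n+j}(W,\dots,W,H^1,\dots,H^j)}{n!},$$

and the claims follow. □

Let $T$ be the linear map $U\mapsto BUAX$, so that $\|T\|_{\rm op}\le b$. Let $Y^*$ be the orthogonal projection of $Y$ onto the range of $T$, and put

$$Z(W):=T\Phi(W)-Y^*,\qquad \varepsilon(W):=\|Z(W)\| .$$

By Pythagoras, $L-L^*=\varepsilon^2/2$. In particular $\rho=2\varepsilon(0)/a$.

If $Z$ is in the range of $T$, then the columns of $Z$ lie in the range of $B$ and those of $Z^\top$ lie in the range of $X^\top$. Therefore

$$\|T^*Z\|=\|B^\top ZX^\top A^\top\|\ge\sigma_{\min}(B)\,\|AXZ^\top\|\ge a\|Z\|.\tag{2}$$

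**Property 3.1.** *If $\rho\le1/8$ and $\|W\|\le1/8$, then*

$$\tfrac67\,a\,\varepsilon(W)\le\|\nabla L(W)\|\le\tfrac87\,b\,\varepsilon(W),\qquad D^2L(W)[H,H]\le2b^2\|H\|^2 .$$

*Proof.* On this ball, Lemma 3.1 bounds $D\Phi$ and $D^2\Phi$ by $e^{1/8}\le8/7$. Hence $\|D\Phi(W)-D\Phi(0)\|_{\rm op}\le1/7$.

With $G:=T^*Z(W)$, the chain rule reads $DL(W)H=\langle G,D\Phi(W)H\rangle$. This gives the upper bound on the gradient. For the constant control $H\equiv G$ we have $\|H\|=\|G\|$ and $D\Phi(0)H=G$, so $DL(W)H\ge\frac67\|G\|^2$. Together with (2), this gives the lower bound.

Finally, $\varepsilon(W)\le\varepsilon(0)+\frac87b\|W\|\le\frac b{16}+\frac b7\le\frac b4$. Thus, for every $H$,

$$D^2L(W)[H,H]=\|TD\Phi(W)H\|^2+\langle G,D^2\Phi(W)[H,H]\rangle\le\Big(\frac{64}{49}+\frac27\Big)b^2\|H\|^2\le2b^2\|H\|^2 .\qquad\square$$

### 3.3 Proof of Theorem 3.1

We show that each step preserves the inequality

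$$\|W\|+\frac2a\,\varepsilon(W)\le\rho,\tag{3}$$

which holds at $W=0$. Assume (3), and write $g=\nabla L(W)$, $W'=W-\eta g$, $\varepsilon=\varepsilon(W)$ and $\varepsilon'=\varepsilon(W')$.

By Property 3.1, the step has length $s:=\eta\|g\|\le2\varepsilon/(7b)\le2\varepsilon/a$. By (3), the segment $[W,W']$ therefore lies in the ball of radius $\rho\le1/8$. Taylor's formula gives

$$\varepsilon'^2\le\varepsilon^2-2\eta\|g\|^2+2b^2\eta^2\|g\|^2\le\varepsilon^2-\tfrac32\eta\|g\|^2 .$$

Apply $\|g\|\ge\frac67a\varepsilon$ first to both factors of $\|g\|^2$, and then to only one. This yields

$$\varepsilon'^2\le(1-\eta a^2)\,\varepsilon^2\qquad\text{and}\qquad\varepsilon'^2\le\varepsilon^2-a\varepsilon s\le\Big(\varepsilon-\frac{as}2\Big)^2 .$$

The first inequality is the announced rate. Since $as/2\le\varepsilon$, the second gives $s\le\frac2a(\varepsilon-\varepsilon')$. So $W'$ satisfies (3), and the lengths of all the steps sum to at most $\rho$. The iterates thus converge, and by continuity their limit has loss $L^*$. □

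## 4 Residual Networks with RKHS parametrization

Let $V$ be an RKHS of vector fields on $\mathbb R^d$ with kernel $K$. For $x=(x^1,\dots,x^N)\in(\mathbb R^d)^N$, write $\mathbb K(x):=(K(x^i,x^j))_{i,j}$. We use the two assumptions of [1].

**Assumption 4.1** (Admissibility). *There is $\kappa>0$ such that $\|w\|_\infty+\operatorname{Lip}(w)\le\kappa\|w\|$ for all $w\in V$.*

**Assumption 4.2** (Universality). *For every $s>0$ there is $\lambda(s)>0$ such that $\mathbb K(x)\succeq\lambda(s)I$ whenever the $N$ points are at mutual distances at least $s$.*

This is the form in which universality is used in [1, Section 5.3] and stated in [2].

**Definition 4.1** (RKHS model). *Fix inputs $x_0=(x_0^i)_{i\le N}$ at mutual distances at least $\delta>0$, and targets $y=(y^i)_{i\le N}$. For $v\in L^2([0,1],V)$, let $x_t=(x^i_t)_{i\le N}$ solve $\dot x^i_t=v_t(x^i_t)$, and set $L(v):=\frac12\|x_1-y\|^2$.*

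### 4.1 Convergence result

Fix $R>0$ and put

$$\lambda_R:=\lambda(\delta e^{-\kappa R}),\qquad c:=\frac{\sqrt{\lambda_R}}{1+\kappa R}.$$

**Property 4.1** (Local Polyak-Łojasiewicz property). *If $\|v\|\le R$, then $\|\nabla L(v)\|\ge c\sqrt{2L(v)}$.*

**Theorem 4.1.** *If $\sqrt{2L(0)}\le cR$, then the gradient flow converges to a control with zero loss, and for all $\tau\ge0$,*

$$L(v^\tau)\le e^{-2c^2\tau}L(0),\qquad\|v^\tau\|\le R .$$

**Remark 4.1** (Recovering [1, Theorem 5.2]). Let $\Lambda$ be an upper bound for the eigenvalues of the $N$-point kernel matrices. The lower and upper PL constants obtained in [1] are

$$m=2\lambda_Re^{-2\kappa R},\qquad M=2\Lambda e^{2\kappa R}.$$

Since $1+\kappa R\le e^{\kappa R}$, we have $2c^2\ge m$. So Theorem 4.1 gives convergence with $L(v^\tau)\le e^{-m\tau}L(0)$ and $\|v^\tau\|\le R$ whenever

$$2\sqrt{L(0)}\le\sqrt m\,R.\tag{4}$$

- The threshold printed in [1] is $\sqrt{L(0)}\le\sqrt{m/M}\,R$. It implies (4) if $M\ge4$. This can always be arranged, because $M$ is only required to be an upper bound. It is automatic if $K(x,x)=I_d$ and $N\ge2$, since letting the points merge shows that $\Lambda\ge N$.

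- Without a normalization, the printed statement is false. Take $d=N=1$ and $K(x,x')=10^{-2}e^{-(x-x')^2/2}$, for which $\kappa=1/5$ and $\lambda=\Lambda=10^{-2}$ are valid constants. For $x_0=0$, $y=1/2$ and $R=1$, the printed condition reads $8^{-1/2}\le e^{-2/5}$, which holds. Yet a control of norm at most $1$ moves the input by at most $1/10$.

- The proof scheme invoked in [1] bounds $\|v^\tau\|$ by $\int_0^\infty\sqrt{ML(0)}\,e^{-ms/2}\,ds$, and so leads to the threshold $2\sqrt{ML(0)}\le mR$. In the present setting, the threshold of [2, Theorem 2] is $4\sqrt{ML(0)}\le mR$. Both imply (4) with no normalization, because $m\le M$.

### 4.2 Proof of Property 4.1

Let $E(x):V\to(\mathbb R^d)^N$ be the evaluation map $w\mapsto(w(x^i))_i$. The forward equation reads $\dot x_t=E(x_t)v_t$. The reproducing property and Assumption 4.1 give

$$E(x)E(x)^*=\mathbb K(x),\qquad\|E(x)-E(x')\|_{\rm op}\le\kappa\|x-x'\|.\tag{5}$$

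For $i\ne j$, the difference $u=x^i-x^j$ satisfies $\|\dot u_t\|\le\kappa\|v_t\|\|u_t\|$. Grönwall's inequality, applied from time $t$ back to $0$, gives $\|u_t\|\ge\delta e^{-\kappa R}$. Hence $\mathbb K(x_t)\succeq\lambda_RI$ for all $t$.

Let $z:=x_1-y$, which we may assume to be nonzero. For small $\theta>0$, consider the tilted path

$$\tilde x_t:=x_t-\theta\,t\,z .$$

By (5), $\|E(\tilde x_t)^*p\|\ge\sigma_\theta\|p\|$ for all $p$, where $\sigma_\theta:=\sqrt{\lambda_R}-\kappa\theta\|z\|>0$. So $E(\tilde x_t)$ has the right inverse $S_t:=E(\tilde x_t)^*\mathbb K(\tilde x_t)^{-1}$, which is continuous in $t$ and has norm at most $1/\sigma_\theta$. Set

$$h_t:=S_t\Big[\big(E(x_t)-E(\tilde x_t)\big)v_t-\theta z\Big].$$

By (5), $\|h_t\|\le\theta\|z\|(1+\kappa\|v_t\|)/\sigma_\theta$, and therefore $\|h\|\le\theta\|z\|(1+\kappa R)/\sigma_\theta$. By construction,

$$E(\tilde x_t)(v_t+h_t)=E(x_t)v_t-\theta z=\dot{\tilde x}_t,\qquad\tilde x_0=x_0 .$$

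Thus $\tilde x$ is the trajectory of the control $v+h$, and its residual is $\tilde x_1-y=(1-\theta)z$. Consequently,

$$\Big(\theta-\frac{\theta^2}2\Big)\|z\|^2=L(v)-L(v+h)\le\|\nabla L(v)\|\,\frac{\theta\|z\|(1+\kappa R)}{\sigma_\theta}+o(\theta).$$

Dividing by $\theta\|z\|$ and letting $\theta\to0$ gives $\|\nabla L(v)\|\ge c\|z\|=c\sqrt{2L(v)}$. □

### 4.3 Proof of Theorem 4.1

Put $\varepsilon(\tau):=\sqrt{2L(v^\tau)}$. Let $\tau^*\in[0,\infty]$ be the first time at which $\|v^\tau\|=R$ or $\varepsilon(\tau)=0$. Before $\tau^*$, Property 4.1 gives

$$-\frac{d\varepsilon}{d\tau}=\frac{\|\nabla L(v^\tau)\|^2}{\varepsilon}\ge c\,\Big\|\frac{dv^\tau}{d\tau}\Big\|\ge c^2\varepsilon .$$

Hence, for $0\le s\le\tau<\tau^*$,

$$\varepsilon(\tau)\le e^{-c^2\tau}\varepsilon(0),\qquad\|v^\tau-v^s\|\le\frac{\varepsilon(s)-\varepsilon(\tau)}c.\tag{6}$$

In particular $\|v^\tau\|\le R-\varepsilon(\tau)/c$. If $\tau^*$ is finite, this forces $\varepsilon(\tau^*)=0$. The flow is then constant after $\tau^*$, because $L\ge0$ and $\frac d{d\tau}L(v^\tau)=-\|\frac d{d\tau}v^\tau\|^2$.

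So (6) and the bound $\|v^\tau\|\le R$ hold at all times. By (6), $v^\tau$ is Cauchy as $\tau\to\infty$, and its limit has zero loss. □

## 5 Conclusion

Both local convergence theorems of [1] follow from testing the gradient against one well-chosen perturbation. In the linear model this is a constant control. In the RKHS model it is the control that tilts the trajectories towards the targets. The resulting linear theorem has no factor $b/a$ in its threshold and no factor $e^{-2R}$ in its rate. In the RKHS theorem, the factor $e^{-2\kappa R}$ of the PL constant becomes $(1+\kappa R)^{-2}$.

**Open questions and further work.** These results still require a small initial loss, and they do not settle the generic global convergence conjectured in [1, Conjecture 1]. In Property 4.1, the only exponential dependence on $R$ now comes from the bound on the distances between data points. A better control of those distances during training would be a natural next step.
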